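# Distributed Convex Optimization at the Cost of Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how many bits $n$ nodes must broadcast in order to minimize a sum of arbitrary Lipschitz convex functions in dimension $d$. At high accuracy $\epsilon$, the best known protocols use about $nd^2\log(1/\epsilon)$ bits, even when every node hears every other. We propose a deterministic algorithm, termed *distributed group cutting-plane* (DGCP), which uses $(nd+\gamma d^2)\log(1/\epsilon)$ bits up to factors logarithmic in $nd$. Here $\gamma$ is the connected domination number of the network. The algorithm converges at the rate of the centralized center-of-gravity method, although the average node sends only a constant number of scalars per iteration when $\gamma d\le n$. We also show that order $nd\log(1/\epsilon)$ bits are necessary even for averaging. Hence, on every sufficiently dense network, non-smooth convex optimization costs essentially the same as computing one average. For large fully-connected networks, a randomized variation meets the lower bound up to a constant factor.

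## 1. Introduction

Minimizing a sum of convex functions held by different nodes is a basic task in distributed learning. It is classically solved by distributed subgradient methods [2] or distributed dual averaging [3], in which every node transmits a $d$-dimensional vector at each step. Rao, Rini and Goldsmith [1] let each node broadcast only a few coordinates per step. Their bound on the convergence time doubles whenever the message size is halved, so each node sends about $d/\epsilon^2$ coordinates in total, whatever the rate. Primal-dual methods reduce this to about $d/\epsilon$ [4]. Bandwidth limits for stochastic non-convex problems are studied in [5].

A logarithmic dependence on $1/\epsilon$ is obtained with cutting-plane methods. For two nodes, Tsitsiklis and Luo [6] gave a protocol whose cost is quadratic in $d$, and a lower bound that is linear in $d$. Vempala, Wang and Woodruff [7] studied linear programs with many nodes. For general convex sums on a shared broadcast medium, the best bound we know of is due to Ghadiri et al. [9, Th. 1.13], building on [8]. Up to logarithms it is $\sum_i d_i^2$ when the $i$-th function depends on $d_i$ coordinates, and thus $nd^2$ in the setting of [1]. The same paper obtains $nd^{3/2}+d^2$ for well-conditioned linear programs and $nd+d^2$ for least squares, both without broadcast. Lower bounds of order $nd\log(1/\epsilon)$ are known for point-to-point links [10, 11].

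A factor $d$ thus separates general convex optimization from averaging. The question is whether the typical node must transmit $d$ vectors for each digit of accuracy, or only one.

**Contributions:** We show that one vector suffices, up to a logarithmic factor, on every sufficiently dense network. For a fully-connected network, the cost falls from $nd^2$ to $nd+d^2$, with no assumption of smoothness, strong convexity or sparsity. A lower bound that holds for all broadcast protocols shows that this is optimal up to one logarithm when $n\ge d$. We remove that logarithm for large $n$. We also determine the trade-off between time and average rate on such networks: unlike in the bounds of [1], the rate can be lowered from $d$ scalars per step to a constant number without changing the order of the optimal time.

The algorithm is a center-of-gravity method [13] applied to a multi-cut epigraph formulation [12]; a related formulation is used in [8, 9]. The new ingredients are the use of exactly $d$ epigraph variables, each shared by a group of nodes, and a quantizer whose word length does not depend on $\epsilon$. Skipping uninformative transmissions was proposed for smooth problems in [14]. Our randomized variation borrows variance reduction from [15] and norm-proportional sampling from [16].

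## 2. Problem formulation

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ nodes, and let $\mathcal X\subset\mathbb R^d$ be compact and convex. Passing to its affine hull, we assume that $\mathcal X$ has non-empty interior. Node $i$ holds a convex function $f_i$ on $\mathcal X$, and

$$f(x)=\sum_{i=1}^n f_i(x)$$

has a minimizer $x^*$. In some norm $\|\cdot\|$, the set $\mathcal X$ has diameter at most $R$ and each $f_i$ is $L$-Lipschitz. An oracle call at node $i$ returns $f_i(x)$ and a subgradient $g_i$ with $\|g_i\|_*\le L$. Every node must output an *$\epsilon$-solution*, that is, a point $\hat x\in\mathcal X$ with $f(\hat x)-f(x^*)\le\epsilon$. We take $0<\epsilon\le LR$ and write

$$\Lambda=\ln(6nLR/\epsilon).$$

The nodes know $G,\mathcal X,L,R$ and $\epsilon$. As in [1], a transmission is a broadcast heard by the neighbors of the sender. A protocol is a sequence of one-bit broadcasts. Each bit may depend on the sender's function, the bits it has heard, and random coins. The next sender and the stopping time are determined by the earlier bits and shared coins, so silence carries no information.

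The *cost* is the worst-case total number of bits broadcast. On a shared channel, it is proportional to the running time. Local computation is not charged.

A *backbone* is a connected set of nodes to which every other node is adjacent. Its minimum size is the connected domination number $\gamma$. We consider the architectures of [1]:

– **fully-connected network:** here $\gamma=1$, as for a star whose hub broadcasts to its leaves,

– **random network:** each edge is present independently with a fixed probability $p$,

– **ring network:** each node is joined to the $l$ nearest nodes on each side.

**The DGCP algorithm:** Rescale the functions and $\epsilon$ so that $LR=1$. Fix $x_0\in\mathcal X$ and subtract constants so that $f_i(x_0)=0$. Then $|f_i|\le1$ on $\mathcal X$. Split the nodes into $m=\min(n,d)$ non-empty groups $V_1,\dots,V_m$ of size at most $\lceil n/m\rceil$, and let $F_k=\sum_{i\in V_k}f_i$.

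All nodes store a point $\hat x$, a number $U$, and for each group a list of affine functions called *cuts*. A cut of group $k$ is a sum of affine *shares*, one for each member, and a node need only remember its own shares. Initially $\hat x=x_0$, $U=0$, and each list has one cut, with all shares equal to $-1$. Let $\varphi_k$ be the maximum of the cuts of group $k$, and define

$$P=\Big\{(x,t)\in\mathcal X\times\mathbb R^m:\ t_k\ge\varphi_k(x)\ \ \forall k,\quad \sum_k t_k\le U\Big\}.\tag{1}$$

Let $X$ be the projection of $P$ on the $x$ coordinates.

In each iteration, all nodes compute the centroid $\bar z=(\bar x,\bar t)$ of $P$ and the scales

$$u=U-\sum_k\varphi_k(\bar x)>0,\qquad q=\frac{u}{120\,nd}.$$

The *active cut* of group $k$ is the first cut in its list with value $\varphi_k(\bar x)$ at $\bar x$. Let $\ell_i$ be the share of node $i$ in the active cut of its group. Node $i$ calls its oracle at $\bar x$ and forms the affine *correction*

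$$a_i(x)=f_i(\bar x)+\langle g_i,x-\bar x\rangle-\ell_i(x).\tag{2}$$

The node is *steep* if $\max_X|a_i|>40du$. A steep node broadcasts a flag. Every other node broadcasts the integer $r_i=\lceil a_i(\bar x)/q\rceil$. The first applicable step below is then taken, with ties broken by least index:

– **single step:** if some node $i$ is steep, it multiplies $a_i$ by the factor in $(0,1)$ that makes $\max_X|a_i|=40du$. It broadcasts a quantized version $\tilde a_i$. The other members $j$ of its group set $\tilde a_j=0$.

– **group step:** if $\varphi_k(\bar x)+q\sum_{i\in V_k}r_i>\bar t_k$ for some $k$, every member $i$ of that group broadcasts a quantized version $\tilde a_i$ of $a_i$.

– **level step:** otherwise, set $\hat x=\bar x$ and $U=\sum_k\bar t_k$.

In the first two cases, the cut with shares $\ell_i+\tilde a_i$ is appended to the list of the group concerned. The quantizer, given in App. A, guarantees

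$$a_i-q\le\tilde a_i\le a_i\quad\text{on }X.\tag{3}$$

The backbone adds up the messages and announces the chosen step and the new cut. The algorithm outputs $\hat x$ after $T=\lceil7d\Lambda\rceil$ iterations, or earlier if $P$ has zero volume.

## 3. Main results

Our main results are an upper and a lower bound on the cost, both valid on every network.

**Theorem 1.** *For every instance, the DGCP algorithm gives all nodes the same $\epsilon$-solution within $\lceil7d\Lambda\rceil$ iterations. In each iteration, every node makes one oracle call, and the network broadcasts $5n+O(\gamma d)$ words of $O(\log(nd))$ bits. The cost is therefore*

$$O\big((nd+\gamma d^2)\,\log(nd)\,\Lambda\big).\tag{4}$$

The constants in Th. 1 are absolute and do not depend on the norm.

The number of groups explains the bound. With $m$ groups, the body $P$ has dimension $d+m$, which determines the number of iterations. A cut requires $n/m$ nodes to send $d$ scalars each. The usual choice $m=1$ costs $nd$ scalars per iteration. The choice $m=n$ needs about $n$ iterations, each of which polls all nodes. For $m=d$, the dimension only doubles, and a cut costs about as much as a poll.

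**Theorem 2.** *Let $G$ be any network and let $\mathcal X$ be a Euclidean ball of diameter $R$. Suppose that a randomized protocol gives node 1 an $\epsilon$-solution with probability at least $2/3$ on every instance. Then its cost is at least*

$$\frac{(n-1)d}{2}\,\log_2\frac{\sqrt n\,LR}{1100\,\epsilon}.\tag{5}$$

*This holds even when $x^*$ is an average of vectors held by the nodes, projected on $\mathcal X$.*

For $\epsilon\le10^{-4}LR$, the bound in (5) is $\Omega(nd\Lambda)$. Hence DGCP is optimal within a factor $O(\log(nd))$ whenever $\gamma d=O(n)$. The next lemma shows when this happens.

**Lemma 1. Network architectures:** *Apart from the factor $\log(nd)\Lambda$, the cost of the DGCP algorithm is*

– *$O(nd+d^2)$ on the fully-connected network and on the star,*

– *$O(nd+d^2p^{-1}\log n)$ on the random network, with probability tending to one as $n\to\infty$,*

– *$O(nd+nd^2/l)$ on the ring network,*

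– *$O(nd)$ on every connected network of minimum degree at least $d\log_2(2d)$.*

We next return to the trade-off between rate and time considered in [1].

**Lemma 2. Rate and time:** *Consider the fully-connected network with $n\ge d$, a Euclidean ball $\mathcal X$ of diameter $R$, and $\epsilon\le LR/(10^4n)$. Suppose that each round allows one oracle call per node and $nb$ broadcast bits in total. The least number of rounds $T^*(b)$ needed by a deterministic protocol satisfies*

$$c\,d\Lambda\Big(1+\frac1b\Big)\le T^*(b)\le C\,d\Lambda\Big(1+\frac{\log(nd)}b\Big),$$

*where $c,C>0$ are absolute constants.*

By Lem. 2, an average rate of $\log(nd)$ bits per node per round is as good as an unlimited rate, up to a constant factor. The budget here is shared: DGCP assigns it to the nodes whose functions are currently least well approximated.

### 3.1 Variations of the DGCP algorithm

We first consider the factor $\log(nd)$ between (4) and (5). In a large network, sampling lets most nodes send a vector only once for every $\Theta(\log n)$ bits of accuracy. This pays for the word length.

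**Theorem 3. Randomized scheme:** *Let $G$ be fully connected and $n\ge(10^4d\Lambda)^{13}$. There is a randomized protocol of cost $O(nd\Lambda)$ that gives all nodes an $\epsilon$-solution with probability at least $2/3$. For a Euclidean ball of diameter $R$, the optimal cost in this range is therefore*

$$\Theta\big(nd\,\log(nLR/\epsilon)\big).$$

The threshold on $n$ has not been optimized. Finally, suppose that each listener receives each bit through an independent binary symmetric channel, with a fixed crossover probability below $1/2$.

**Lemma 3. Noisy communication:** *For every $\delta\in(0,1)$, a coded version of the DGCP algorithm has the following property. With probability at least $1-\delta$, it gives all nodes an $\epsilon$-solution using $O\big((nd+\gamma d^2)\Lambda\log(nd\Lambda/\delta)\big)$ channel uses.*

## 4. Examples

We illustrate the bounds on the two non-smooth problems simulated in [1], for a fully-connected network.

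**Support Vector Machine (SVM):** Let $f_i$ be a regularized hinge loss over the samples of node $i$, and let $\mathcal X$ be a ball. By Th. 1, the cost is $nd+d^2$ up to logarithmic factors. The number of local samples enters only through $L$, inside the logarithm $\Lambda$. No similarity between the local data sets is needed.

**Robust Regression:** Let $f_i(x)=\|A_ix-y_i\|_1$ and let $\mathcal X$ be the simplex. The same bound applies, and no proximal function has to be chosen. Thus the order $nd+d^2$, obtained in [9] for high-accuracy least squares, extends to the $\ell_1$ loss when broadcast is available.

## 5. Conclusion

We determined the communication cost of non-smooth convex optimization on dense broadcast networks. Up to one logarithmic factor it is the cost of averaging, and for large fully-connected networks the two agree up to a constant.

Three limitations remain. When $\gamma d\gg n$, which includes sparse networks and the two-node problem, we do not prove that the term $\gamma d^2$ is necessary. Our bounds concern total traffic, so a few nodes may transmit much more than the average. Finally, the algorithms use exact centroids, and we have not studied their computational cost.

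## References

[1] M. Rao, S. Rini, A. Goldsmith, "Distributed convex optimization with limited communications," arXiv, 2018.

[2] A. Nedić, A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[3] J. Duchi, A. Agarwal, M. Wainwright, "Dual averaging for distributed optimization: convergence analysis and network scaling," *IEEE Trans. Autom. Control*, 2012.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

[5] A. Tyurin, "Optimality in decentralized optimization under bandwidth constraints," arXiv:2603.20735, 2026.

[6] J. Tsitsiklis, Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[7] S. Vempala, R. Wang, D. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

[8] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity," *NeurIPS*, 2022.

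[9] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024; arXiv:2403.19146.

[10] H.-I. Su, A. El Gamal, "Distributed lossy averaging," *IEEE Trans. Inf. Theory*, 2010.

[11] D. Alistarh, J. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222.

[12] J. Birge, F. Louveaux, "A multicut algorithm for two-stage stochastic linear programs," *Eur. J. Oper. Res.*, 1988.

[13] A. Levin, "On an algorithm for the minimization of convex functions," *Soviet Math. Dokl.*, 1965; D. Newman, "Location of the maximum on unimodal surfaces," *J. ACM*, 1965.

[14] T. Chen, G. Giannakis, T. Sun, W. Yin, "LAG: lazily aggregated gradient for communication-efficient distributed learning," *NeurIPS*, 2018.

[15] R. Johnson, T. Zhang, "Accelerating stochastic gradient descent using predictive variance reduction," *NIPS*, 2013.

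[16] W. Chen, S. Horváth, P. Richtárik, "Optimal client sampling for federated learning," *TMLR*, 2022.

[17] R. Kannan, L. Lovász, M. Simonovits, "Isoperimetric problems for convex bodies and a localization lemma," *Discrete Comput. Geom.*, 1995.

[18] D. Bertsimas, S. Vempala, "Solving convex programs by random walks," *J. ACM*, 2004.

[19] S. Bobkov, G. Chistyakov, "Bounds on the maximum of the density for sums of independent random variables," *J. Math. Sci.*, 2014.

[20] N. Alon, J. Spencer, *The Probabilistic Method*, Wiley.

[21] A. Nemirovski, D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[22] R. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

# APPENDIX

## Appendix A: Proof of Th. 1

We use two published facts. Let $P\subset\mathbb R^N$ be a convex body whose uniform distribution has mean $\bar z$ and covariance $\Sigma$. Let $B$ be the Euclidean unit ball. For an affine function $h$, let $\mathrm{sd}(h)$ be its standard deviation on $P$.

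**Fact 1** ([17, Th. 4.1]). *$\bar z+\Sigma^{1/2}B\subset P\subset\bar z+(N+1)\Sigma^{1/2}B$. Consequently,*

$$\mathrm{sd}(h)\le h(\bar z)-\min_Ph,\qquad \max_P|h-h(\bar z)|\le(N+1)\,\mathrm{sd}(h).\tag{6}$$

**Fact 2** ([18, Th. 3]). *A halfspace containing a point of $\bar z+s\Sigma^{1/2}B$ contains at least a fraction $1/e-s$ of the volume of $P$. Consequently, for non-constant $h$,*

$$h(\bar z)\ge-\tfrac1{10}\mathrm{sd}(h)\quad\Longrightarrow\quad\mathrm{vol}(P\cap\{h\le0\})\le\tfrac34\mathrm{vol}(P).\tag{7}$$

For the body in (1), $N=d+m\le2d$. Thus $N+1\le3d$ and $N+2\le4d$.

**The quantizer.** Let $S$ be the square root of the $x$-block of $\Sigma$. Projecting the inclusions in Fact 1 gives

$$\bar x+SB\subset X\subset\bar x+3d\,SB.$$

Every transmitted correction $a$ has $\max_X|a|\le40du$. Write $a(\bar x+Sy)=\alpha+\langle\beta,y\rangle$. The first inclusion gives $|\alpha|+\|\beta\|_2\le40du$.

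Round $\alpha$ and each entry of $\beta$ to the nearest multiple of $q'=q/(8d^2)$. By the second inclusion, this changes $a$ on $X$ by at most

$$\tfrac{q'}2\big(1+3d\sqrt d\big)\le q/4.$$

Now subtract $q/2=4d^2q'$ from the constant term. The resulting function $\tilde a$ satisfies (3). It is described by $d+1$ integers of magnitude $O(nd^4)$. All nodes use the same $S$ and $q'$, so these descriptions can be added exactly.

**Invariants.** We claim that at all times

(i) every share of node $i$ is at most $f_i$ on $X$, and

(ii) $f(\hat x)\le U$.

Both hold initially. Since $\sum_k\bar t_k\le U$, the value $U$ never increases. Hence $P$ and $X$ only shrink, and old shares continue to satisfy (i).

By (2) and (3), a new share is bounded above on $X$ by a convex combination of $\ell_i$ and the tangent $f_i(\bar x)+\langle g_i,\cdot-\bar x\rangle$. Both are at most $f_i$ on $X$, which proves (i). In particular, $a_i(\bar x)\ge0$ in every iteration.

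In a level step, for every $k$,

$$F_k(\bar x)=\varphi_k(\bar x)+\sum_{i\in V_k}a_i(\bar x)\le\varphi_k(\bar x)+q\sum_{i\in V_k}r_i\le\bar t_k.$$

Summing over $k$ proves (ii).

**Volume reduction.** Each iteration replaces $P$ by $P\cap\{h\le0\}$ for a non-constant affine $h$. We verify the hypothesis of (7) for each type of step.

In a level step, $h=\sum_k(t_k-\bar t_k)$, so $h(\bar z)=0$.

In the other two steps, with $k$ the group concerned,

$$h(x,t)=\sum_{i\in V_k}\tilde a_i(x)-\sigma(x,t),\qquad\sigma(x,t)=t_k-\sum_{i\in V_k}\ell_i(x).$$

Consider a group step. By (3), $\tilde a_i(\bar x)\ge qr_i-2q$. The choice of $k$ then gives

$$h(\bar z)\ge-2nq=-\frac u{60d}.$$

Write $\varphi=(\varphi_1,\dots,\varphi_m)$. The points $(\bar x,\varphi(\bar x))$ and $(\bar x,\varphi(\bar x)+ue_k)$ both lie in $P$, and the values of $h$ at these points differ by $u$. By (6), $\mathrm{sd}(h)\ge u/(6d)$, as required.

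Consider a single step by node $i$. We have $\sigma\ge0$ on $P$. Moreover $\sigma(\bar z)=\bar t_k-\varphi_k(\bar x)\le u$, because $\bar z\in P$. By (6),

$$0\le\sigma\le(N+2)u\le4du\quad\text{on }P.$$

The rescaled correction has $\max_X|a_i|=40du$ and $a_i(\bar x)\ge0$. Since $q\le u/100$, we obtain

$$\max_P|h|\ge36du-0.01u,\qquad h(\bar z)\ge-1.01u.$$

If $h(\bar z)\ge0$, there is nothing to prove. Otherwise, (6) gives

$$3d\,\mathrm{sd}(h)\ge36du-1.02u\ge34du.$$

Hence $\mathrm{sd}(h)\ge11u\ge10|h(\bar z)|$.

In all cases, the volume of $P$ is multiplied by at most $3/4$.

**Accuracy.** Suppose that $U>f(x^*)+\epsilon$ at termination, and therefore throughout the run. Let $\theta=\epsilon/(2n)$ and

$$W=\Big\{(x,t):\ x\in x^*+\theta(\mathcal X-x^*),\quad F_k(x)\le t_k\le F_k(x)+\frac\epsilon{2m}\ \ \forall k\Big\}.$$

On $W$ we have

$$\sum_kt_k\le f(x^*)+n\theta+\epsilon/2<U.$$

Since $F_k\ge-|V_k|$, the initial body $P_0$ contains $W$. If $W\subset P$ before an iteration, then the projection of $W$ lies in $X$. There, as shown above, any new cut of group $k$ is at most $F_k$. So $W\subset P$ after the iteration as well.

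In particular, $P$ never has zero volume, and all $T$ iterations are performed. The body $P_0$ is the product of $\mathcal X$ and a simplex of volume $n^m/m!$. Using $m!\ge(m/e)^m$,

$$\Big(\frac43\Big)^T\le\frac{\mathrm{vol}(P_0)}{\mathrm{vol}(W)}=\Big(\frac{2n}\epsilon\Big)^d\frac{(2mn/\epsilon)^m}{m!}\le\Big(\frac{6n}\epsilon\Big)^{2d}=e^{2d\Lambda}.$$

This is impossible, because $T\ge7d\Lambda$ and $7\ln(4/3)>2$. By (ii), $f(\hat x)\le U\le f(x^*)+\epsilon$.

**Communication.** Fix a rooted spanning tree of a minimum backbone. Assign each remaining node to one backbone neighbor. Every integer sent, including the partial sums, has magnitude $O(n^2d^4)$ and fits in a word of $O(\log(nd))$ bits. An iteration proceeds as follows.

1. Each node broadcasts its flag or $r_i$. This takes $n$ words.
2. From the leaves to the root, each backbone node sends the $m$ partial sums of the $r_i$ and the least steep index in its subtree. The root chooses the step, and the choice is relayed down the tree. This takes $O(\gamma m)$ words.
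3. At most $\lceil n/m\rceil$ nodes broadcast $d+1$ words each. This is at most $4n$ words if $n\ge d$, and at most $2d$ words otherwise.
4. The backbone adds these corrections and relays their sum down the tree. This takes $O(\gamma d)$ words.

Every node hears the choice and the sum. It can therefore update $P$ and determine the schedule of transmissions. The total is $5n+O(\gamma d)$ words. ∎

## Appendix B: Proof of Th. 2

For a random vector $Y\in\mathbb R^d$, let $M(Y)$ be the essential supremum of its density.

**Fact 3** ([19]). *For independent random vectors $Y_1,\dots,Y_s\in\mathbb R^d$ with bounded densities,*

$$M\Big(\sum_jY_j\Big)^{-2/d}\ge\frac1e\sum_jM(Y_j)^{-2/d}.$$

By scaling, take $\mathcal X=B$ and $L=4$, with target accuracy $\epsilon_0=8\epsilon/(LR)$ in terms of the original parameters. Draw $y_1,\dots,y_n$ independently and uniformly from $B$, and let

$$f_i(x)=\frac3{2\sqrt n}\|x\|_2^2-\langle y_i,x\rangle,\qquad Y=\sum_iy_i.$$

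These functions are 4-Lipschitz on $B$. The minimizer is the projection on $B$ of $Y/(3\sqrt n)$, which is the average of the vectors $\sqrt n\,y_i/3$.

Since $\mathbb E\|Y\|_2^2\le n$, we have $\|Y\|_2\le3\sqrt n$ with probability at least $8/9$. On this event,

$$f(x)-f(x^*)=\frac{\|3\sqrt n\,x-Y\|_2^2}{6\sqrt n}.$$

Let $\rho^2=6\epsilon_0/\sqrt n$. With probability at least $5/9$, the output $\hat x$ of node 1 thus satisfies

$$\|3\sqrt n\,\hat x-Y\|_2\le\rho\sqrt n.\tag{8}$$

Fix $y_1$ and all random coins so that (8) still has probability at least $5/9$. Then $\hat x$ is a function of the sequence $\pi$ of all broadcast bits. If the cost is $K$, there are at most $2^K$ such sequences.

Each bit depends only on its sender's input and on earlier bits. The inputs $(y_2,\dots,y_n)$ that produce $\pi$ therefore form a product set. Let its factors have relative volumes $p_2,\dots,p_n$ in $B$, so that $\pi$ has probability $p_\pi=\prod_ip_i$.

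Condition on a sequence $\pi$ with $p_\pi>0$. The vectors $y_2,\dots,y_n$ remain independent, and $M(y_i)=1/(p_i\,\mathrm{vol}(B))$. Fact 3 and the inequality of arithmetic and geometric means give

$$M(Y)\le\Big(\frac e{n-1}\Big)^{d/2}\frac{p_\pi^{-1/(n-1)}}{\mathrm{vol}(B)}.$$

Event (8) asks that $Y$ lie in a fixed ball of radius $\rho\sqrt n$. Its conditional probability is thus at most $(2e\rho^2)^{d/2}p_\pi^{-1/(n-1)}$. Averaging over $\pi$ and applying Hölder's inequality,

$$\frac12<(2e\rho^2)^{d/2}\sum_\pi p_\pi^{1-1/(n-1)}\le(2e\rho^2)^{d/2}\,2^{K/(n-1)}.$$

Hence

$$K\ge\frac{(n-1)d}2\log_2\frac1{8e\rho^2}.$$

Since $8e\rho^2=384e\,\epsilon/(\sqrt nLR)$ and $384e<1100$, this proves (5). ∎

## Appendix C: Proofs of Lem. 1 and Lem. 2

For Lem. 1, it suffices to bound $\gamma$. On the ring, every $l$-th node forms a backbone, so $\gamma\le\lceil n/l\rceil$.

A graph of minimum degree $\kappa$ has a dominating set of size at most $n(1+\ln(\kappa+1))/(\kappa+1)$ [20, Ch. 1]. In a connected graph, if a dominating set induces several components, then two of them are at distance at most three. They can be joined by adding at most two nodes. Repeating this gives

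$$\gamma\le\frac{3n(1+\ln(\kappa+1))}{\kappa+1}.$$

For $\kappa\ge d\log_2(2d)$, this is $O(n/d)$. With probability tending to one, the random network is connected and has $\kappa\ge np/2$. Then $\gamma=O(p^{-1}\log n)$.

For the upper bound in Lem. 2, one DGCP iteration uses $O(n\log(nd))$ bits and one oracle call per node. It therefore fits in $O(1+\log(nd)/b)$ rounds.

For the lower bound, Th. 2 gives $T^*(b)=\Omega(d\Lambda/b)$. Moreover, deterministic minimization of a single $L$-Lipschitz convex function on the ball needs $\Omega(d\log(LR/\epsilon))$ oracle calls when $\epsilon\le LR/(10^4d)$ [21]. Take $f_2=\dots=f_n=0$, so that only one call per round is informative. Since $\Lambda\le2\ln(LR/\epsilon)$ under our assumption, $T^*(b)=\Omega(d\Lambda)$. ∎

## Appendix D: Proof of Th. 3

Normalize $LR=1$ and let $A=n^{1/13}$, so that $A\ge10^4d\Lambda$. The protocol maintains a convex body $P\subset\mathcal X$, with centroid $x$ and covariance $\Sigma$. For $g\in\mathbb R^d$, define

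$$|g|=\|\Sigma^{1/2}g\|_2,\qquad\|g\|_P=\max_{y,y'\in P}\langle g,y-y'\rangle.$$

By Fact 1,

$$|g|\le\|g\|_P\le4d|g|,\qquad|\langle g,y-x\rangle|\le2d|g|\quad\forall y\in P.\tag{9}$$

The quantity $\|g\|_P$ does not increase when $P$ shrinks.

To *cut along* $v\neq0$ means to intersect $P$ with $\{y:\langle v,y-x\rangle\le|v|/10\}$. By (7), this multiplies the volume by at most $3/4$. A vector $g$ is transmitted by rounding the entries of $\Sigma^{1/2}g$, and rounding errors are measured in $|\cdot|$.

**The protocol.** Node $i$ keeps an affine minorant $\ell_i$ of $f_i$, with slope $c_i$. All nodes store approximations $\tilde c_i$ of these slopes and a scale $\Delta$. Initially $P=\mathcal X$, $\Delta=n$, $\ell_i\equiv\min_{\mathcal X}f_i$ and $c_i=\tilde c_i=0$. The constant terms of the $\ell_i$ are used only in the analysis.

In each iteration, node $i$ computes a subgradient $g_i$ at $x$, and sets $s_i=g_i-c_i$ and $w_i=|s_i|$. All coin tosses below are independent, and each outcome is announced with one bit.

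1. Node $i$ raises an alarm with probability $\min(1,w_i/(A\Delta))$. If there is an alarm, the first such node sends $s_i/w_i$ with error at most $1/(100d)$. The nodes cut along the received vector, and the iteration ends.
2. Otherwise, node $i$ volunteers with probability $p_i=\min(1,A^9w_i/\Delta)$. Each volunteer sends $s_i/p_i$ with error at most $\Delta/n^3$. Let $\hat g$ be $\sum_i\tilde c_i$ plus the sum of the received vectors. If $|\hat g|\ge\Delta/A^2$, the nodes cut along $\hat g$, and the iteration ends.
3. Otherwise, the nodes *refresh*. Each node sends $g_i-\tilde c_i$ with error at most $\Delta/n^3$, and the received vector is added to $\tilde c_i$. The minorant $\ell_i$ becomes the tangent of $f_i$ at $x$ with slope $g_i$, and $\Delta$ is divided by $A$. If now $\Delta\le\epsilon$, all nodes output $x$.

The protocol aborts if an iteration has more than $A^{12}$ volunteers, or if the number of cuts exceeds $7d\Lambda$.

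**Cost.** At all times,

$$\|\tilde c_i-c_i\|_P\le\frac\Delta{nA^3}.\tag{10}$$

This holds initially and is preserved by cuts. It is restored at each refresh by (9), since $4d/n^3\le1/(nA^4)$.

If there is no alarm, then $w_i<A\Delta$ for all $i$. Hence, for every transmitted vector, the ratio of its norm to the permitted error is polynomial in $n$. Each vector thus takes $O(d\log n)$ bits.

Since $d\log_2n\le A$, steps 1 and 2 use $O(n+A^{12}d\log n)=O(n)$ bits. There are at most $\lceil\ln(n/\epsilon)/\ln A\rceil\le14\Lambda/\ln n$ refreshes, each of $O(nd\log n)$ bits. There are at most $22d\Lambda$ iterations in all. The cost is therefore $O(nd\Lambda)$.

**Correctness.** Let $\theta=\epsilon/(2n^2)$ and $W=x^*+\theta(\mathcal X-x^*)$. Consider the properties

$$W\subset P,\qquad\sum_i(f_i-\ell_i)(x^*)\le\Delta.\tag{11}$$

They hold initially. Suppose that they hold at the start of an iteration, where necessarily $\Delta>\epsilon$. We show that, except with probability $103/A$, the iteration preserves (11) and has at most $A^{12}$ volunteers.

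Let $\rho_i=\max_W(f_i-\ell_i)$. The Lipschitz condition and (11) give

$$\sum_i\rho_i\le\Delta+2n\theta\le2\Delta.$$

The function $f_i-\ell_i$ is convex and non-negative, and has subgradient $s_i$ at $x$. Hence $\langle s_i,y-x\rangle\le\rho_i$ for all $y\in W$.

The probability that some node with $w_i<50\rho_i$ raises an alarm is at most $\sum_i50\rho_i/(A\Delta)\le100/A$. Outside this event, a vector $v$ received in step 1 satisfies, by (9),

$$\langle v,y-x\rangle\le\frac1{50}+\frac{2d}{100d}\le\frac{|v|}{10}\qquad\forall y\in W.$$

So a cut in step 1 preserves (11).

If $\sum_iw_i>A^2\Delta$, the probability of no alarm is at most $e^{-A}\le1/A$. In step 2 we may thus assume that $\sum_iw_i\le A^2\Delta$. The expected number of volunteers is then at most $A^{11}$, and

$$\mathbb E\,\Big|\sum_{i\ \text{volunteers}}\frac{s_i}{p_i}-\sum_is_i\Big|^2\le\sum_{i:\,0<p_i<1}\frac{w_i^2}{p_i}\le\frac{\Delta^2}{A^7}.$$

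By Markov's inequality, except with probability $2/A$, there are at most $A^{12}$ volunteers and this sampling error is at most $\Delta/A^3$. Let $g=\sum_ig_i$, a subgradient of $f$ at $x$. Adding the errors from (10) and from rounding gives

$$|\hat g-g|\le3\Delta/A^3.$$

For $y\in W$, we have $\langle g,y-x\rangle\le f(y)-f(x)\le n\theta\le\Delta/A^3$. If $|\hat g|\ge\Delta/A^2$, then (9) yields

$$\langle\hat g,y-x\rangle\le7d\Delta/A^3\le|\hat g|/10.$$

So a cut in step 2 preserves (11).

Otherwise $|g|\le2\Delta/A^2$. Since $x^*\in P$, (9) gives

$$0\le f(x)-f(x^*)\le\langle g,x-x^*\rangle\le4d\Delta/A^2\le\Delta/A.\tag{12}$$

The new minorants therefore satisfy

$$\sum_i(f_i-\ell_i)(x^*)=f(x^*)-f(x)+\langle g,x-x^*\rangle\le\Delta/A.$$

So a refresh also preserves (11).

By a union bound, the probability of an exceptional event in any iteration is at most $22d\Lambda\cdot103/A<1/3$. If none occurs, then $W\subset P$ throughout. This limits the number of cuts to $d\ln(1/\theta)/\ln(4/3)\le7d\Lambda$, so the protocol does not abort. It stops at a refresh, and by (12) its output is an $\epsilon$-solution.

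Finally, $n^{1/4}\ge1100$ in the stated range, so (5) is $\Omega(nd\Lambda)$. ∎

## Appendix E: Proof of Lem. 3

Over a fixed binary symmetric channel of positive capacity, $w$ bits can be sent with error probability at most $\eta$ in $O(w+\log(1/\eta))$ channel uses [22, Ch. 5].

The DGCP algorithm broadcasts at most $Q=O((n+\gamma d)d\Lambda)$ words, each heard by at most $n$ nodes. Encode every word with $\eta=\delta/(nQ)$. Each codeword then has length $O(\log(nd\Lambda/\delta))$. By a union bound, all words are decoded correctly with probability at least $1-\delta$. In that case, the run coincides with the noiseless run of Th. 1. ∎
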